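# Optimal rates for Monte Carlo sampling and penalty methods in regular stochastic complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the recourse formulation of a stochastic nonlinear complementarity problem can be solved from $N$ independent samples of its mapping. The problems are posed on a box and are assumed regular: the solution is unique and nondegenerate, and there are finitely many nondegenerate worst-case scenarios, all of the same effective dimension $d$. For $d\ge4$, an explicit linear combination of sampled penalty solutions has error $O_P(N^{-(\beta-1)/(2\beta+d-4)})$ for data of Hölder order $\beta>2$, and $O_P((\log N)^{d/2-1}/\sqrt N)$ for analytic data. For $d\ge6$, these rates and their counterparts for the optimal value are minimax optimal among methods that observe only the sampled mappings. The lower bounds already hold for strongly monotone linear problems. For $d\ge3$ and $\beta>3$, we also obtain a limit law for Lin's sampling and penalty method. Under a condition saying that a worst-case scenario moves with the decision, its best penalty parameter has order $N$, whatever the value of $d$.

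## 1. Introduction

A stochastic nonlinear complementarity problem asks for a vector $x\in\mathbb R^n$ with $0\le x\perp F(x,\omega)\ge0$ for almost every scenario $\omega$. Such a vector rarely exists, so one solves a substitute model. The main choices are the expected value model [6], expected residual minimization [2], and the recourse model [12]. Put
$$u:=\max\{-F,0\},\qquad v:=\max\{F,0\}.$$
Lin [11] showed that the model with quadratic recourse cost is equivalent to the semi-infinite program
$$\min_{x\in X}\ \theta(x):=E\|u(x,\omega)\|^2\qquad\text{s.t.}\quad x\circ F(x,\omega)\le0\ \text{ a.s.},\tag{1.1}$$
where $\circ$ is the componentwise product. In [11], $X$ is the nonnegative orthant. Here we take $X=[0,R]^n$ with $R\ge2$.

Let $E_N$ denote the average over $N$ independent scenarios. Lin proposed the approximation
$$\min_{x\in X}\ E_N\big[\|u(x,\omega)\|^2+\rho\|x\circ v(x,\omega)\|^2\big]\tag{1.2}$$
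and proved that its global solutions are consistent as $N,\rho\to\infty$. This leaves two questions. The first is how $\rho$ should depend on $N$; the experiments in [11] take $\rho=N$. The second is how accurately any method can solve (1.1) from the same information.

By a *method* we mean a measurable, possibly randomized, function of the sampled mappings $F(\cdot,\omega_1),\dots,F(\cdot,\omega_N)$. For a linear problem these are $N$ matrices and vectors. The distribution, its support and the underlying factors $\omega_j$ are not given. Problem (1.2) uses only this information.

The closest earlier work is of three kinds.

- The scenario approach [1] imposes the sampled constraints exactly. For convex problems with a Slater point and $l$-dimensional uncertainty, Mohajerin Esfahani, Sutter and Lygeros [14] bound the error in the optimal value by a quantity of order $N^{-1/l}$, and they point out the resulting curse of dimensionality. Still [15] gives rates for discretized semi-infinite programs in terms of the mesh size.
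- When a semi-infinite program has a known index set and only expectations are sampled, the usual Monte Carlo asymptotics are available; see Meitz and Shapiro [13]. In (1.1), however, the constraints depend on an unknown support.
- In statistics, Hall [7] and Hall, Nussbaum and Stern [8] estimate an endpoint or a support curve by using many nearly extreme observations. Gaussian limits for this intermediate regime appear in [3, 4]. These works supply the idea that allowing many violated constraints can improve accuracy.

Our results concern the regular problems of Section 2. These have a unique nondegenerate solution and finitely many nondegenerate worst-case scenarios of a common effective dimension $d$. For interior worst-case scenarios, $d$ is the dimension of $\omega$.

The main result, Theorems 5.1 and 6.1, identifies the following rates.

| Data | Solution error $r_N$ | Optimal value error $s_N$ |
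|---|---|---|
| Hölder of order $\beta>2$ | $N^{-(\beta-1)/(2\beta+d-4)}$ | $N^{-\beta/(2\beta+d-4)}$ |
| Analytic | $(\log N)^{d/2-1}N^{-1/2}$ | $(\log N)^{d/2-2}N^{-1/2}$ |

For $d\ge4$ they are attained uniformly on every regular family. For $d\ge6$ there are regular families on which no method improves them. Thus, for analytic regular problems with $d\ge6$, the price of dimension is exactly a power of $\log N$. The method extrapolates in the penalty parameter, an idea due to Fiacco and McCormick [5] in deterministic programming.

Theorem 4.1 treats (1.2) itself. Suppose that $d\ge3$, $\beta>3$, and a worst-case scenario moves with the decision in the sense defined there. Then the best attainable order is $N^{-2/(d+2)}$, and it is attained precisely when $\rho\asymp N$. Very large penalties give no better than $N^{-1/d}$. Moreover, for $\beta=3$ and $d\ge6$, the unmodified method with $\rho=N$ is minimax optimal for the solution.

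## 2. Regular families of problems

Let $x^*$ solve (1.1), let $\theta^*=\theta(x^*)$, and put
$$S:=\{i:x_i^*>0\},\qquad \theta_S(x):=E\big[\|u(x,\omega)\|^2+\|v_S(x,\omega)\|^2\big].$$
We identify $\mathbb R^S$ with the vectors that vanish off $S$, and write $e(x)$ for the part of $x$ off $S$. A bound in $C^\beta$ means a bound on the derivatives up to order $\lceil\beta\rceil-1$ and on the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Throughout, $d\ge3$.

**Definition 2.1.** A family of problems (1.1) is *regular of order $\beta>2$ and dimension $d$* if the following conditions hold with common constants $c,C,r>0$. Here $U=\{x\in X:\|x-x^*\|\le r\}$, and $B_r$ is the ball of radius $r$ about $0$ in $\mathbb R^d$.

**(A1)** The mappings $F(\cdot,\omega)$ are bounded by $C$ in $C^2(X)$. For every $\delta>0$ there is $\eta>0$, common to the family, such that
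$$x\in X,\quad\theta(x)\le\theta^*+\eta,\quad E\|x\circ v(x,\omega)\|^2\le\eta\quad\Longrightarrow\quad\|x-x^*\|\le\delta.$$
Moreover, $c\le x_i^*\le R-c$ for $i\in S$, and $E[v_i(x^*,\omega)^2]\ge c$ for $i\notin S$.

**(A2)** There are at most $C$ disjoint events, called *regions*. On each of them, the probability measure is the image of a measure $p(y)\,dy$ on $B_r$, with $p\ge c$, under a map $y\mapsto\omega(y)$. There is a nonempty set of *active pairs* $a$, each consisting of an index $i\in S$ and a region. For such a pair, write $p_a$ for the density and put $g_a(x,y):=x_iF_i(x,\omega(y))$. Then
$$g_a(x^*,0)=0,\qquad\nabla_yg_a(x^*,0)=0,\qquad\nabla_y^2g_a\preceq-cI\ \text{ on }U\times B_r.$$
For $i\in S$, we have $F_i(x^*,\omega)\le-c$ outside the regions paired with $i$.

**(A3)** The functions $\theta_S$, $g_a$ and $p_a$ are bounded by $C$ in $C^\beta(U)$, $C^\beta(U\times B_r)$ and $C^{\beta-2}(B_r)$, respectively.

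**(A4)** Put $\gamma_a(x):=\max_yg_a(x,y)$, and take derivatives with respect to $x_S$. The matrix $A$ with rows $\nabla\gamma_a(x^*)^T$ satisfies $AA^T\succeq cI$. There are multipliers $\lambda_a\ge c$ such that $L:=\theta_S+\sum_a\lambda_a\gamma_a$ satisfies
$$\nabla L(x^*)=0,\qquad Q:=Z^T\nabla^2L(x^*)Z\succeq cI,$$
where the columns of $Z$ are an orthonormal basis of $\ker A$.

A regular family is *analytic* if $\theta_S$, $g_a$ and $p_a$ extend holomorphically, with bound $C$, to the complex balls of radius $c$ about $x^*$, $(x^*,0)$ and $0$.

For a single problem, the implication in (A1) just says that $x^*$ is unique. Conditions (A2) and (A4) are the usual hypotheses of local reduction in semi-infinite programming [9].

Condition (A2) holds with $d=l$ at a nondegenerate interior maximum for a positive density in $\mathbb R^l$. It also covers boundary maxima. Suppose the maximum lies on a face of codimension $k$ of a smooth domain with corners, is nondegenerate along the face, and has negative inward derivatives. Writing each inward coordinate as the squared norm of a planar vector gives (A2) with $d=l+k$.

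From now on, $c$ and $C$ denote positive constants depending only on the family, and may change from line to line. We say that $W_N=O_P(b_N)$ *uniformly* if
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup P\{|W_N|>Mb_N\}=0,$$
where the supremum is over the family. In the proofs, each sample that falls in a region carries its unobserved label $y$.

## 3. Sampling and penalty approximations

Besides (1.2), we use its variant on the face determined by $S$:
$$\min_{x\in X,\ e(x)=0}\ \hat\theta_S(x)+\rho E_N\|x\circ v\|^2,\qquad\hat\theta_S:=E_N\big[\|u\|^2+\|v_S\|^2\big].\tag{3.1}$$
The natural length scale is
$$h:=\rho^{-1/(d+2)}.$$

We need one standard maximal inequality [17, Example 19.7 and Corollary 19.35]. Let $z$ range over a subset of $\mathbb R^n$ of diameter at most $\delta$. If $|\phi_z(\omega)|\le\delta\ell(\omega)$ and $|\phi_z(\omega)-\phi_{z'}(\omega)|\le\ell(\omega)\|z-z'\|$, then
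$$E\sup_z|E_N\phi_z-E\phi_z|\le C\delta\,(E\ell^2/N)^{1/2}.\tag{3.2}$$

### 3.1. Location of global solutions

**Lemma 3.1.** *For a regular family there is $h_0>0$ with the following property. If $h\le h_0$, then outside an event of probability at most $C(Nh^d)^{-1/2}$, every global solution $x$ of (1.2) or (3.1) satisfies*
$$\|x-x^*\|\le Ch,\qquad|\gamma_a(x)|\le Ch^2,\qquad\|e(x)\|\le Ch^{2+d/2}.\tag{3.3}$$

*Proof.* We may assume that $Nh^d\ge1$. Put $t(x):=\max_a\gamma_a(x)_+$.

(i) By (A4), for a large constant $M$, the function $L+M\sum_a\gamma_a^2$ on $\mathbb R^S$ has zero gradient and uniformly positive definite Hessian at $x^*$. Near $x^*$ we also have $M\gamma_a^2\le\lambda_a|\gamma_a|/2$, while $-\gamma_a\ge|\gamma_a|-2t$. Since $\theta_S=L-\sum_a\lambda_a\gamma_a$, and all these functions are Lipschitz in the remaining variables, we obtain
$$\theta_S(x)-\theta^*\ge c\Big(\|x-x^*\|^2+\sum_a|\gamma_a(x)|\Big)-C\big(t(x)+\|e(x)\|\big)\tag{3.4}$$
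on a neighborhood $U_0$ of $x^*$ in $X$, of small fixed radius.

(ii) Apply (3.2) to $\|u\|^2$, $\|x\circ v\|^2$, each $v_i^2$, and the gradient of $\|u\|^2+\|v_S\|^2$. Outside an event of probability $C/(h\sqrt N)\le C(Nh^d)^{-1/2}$, all their sampling errors are at most $h$, uniformly on $X$.

Let $x$ be a global solution. Comparison with $x^*$ gives
$$\theta(x)\le\theta^*+2h,\qquad E\|x\circ v\|^2\le h+C/\rho.$$
Hence $x\in U_0$ by (A1), if $h_0$ is small.

Put $\Pi:=\rho E_N\|x\circ v\|^2$. On $U_0$ we have $E_N\|v_S\|^2\le\Pi/2$ and $\Pi\ge c\rho\|e(x)\|^2$. In both problems, therefore, $\hat\theta_S(x)+\Pi/2\le\hat\theta_S(x^*)$, and so
$$\theta_S(x)-\theta^*+\Pi/2\le h\|x-x^*\|.$$
Combine this with (3.4) and with $C\|e(x)\|\le\Pi/4+C'/\rho$. The result is
$$\|x-x^*\|^2+\sum_a|\gamma_a(x)|+\Pi\le C\big(t(x)+h^2\big).\tag{3.5}$$

(iii) It remains to prove that $t:=t(x)\le Ch^2$. Suppose that $2^jh\le\sqrt t<2^{j+1}h$ with $j\ge0$, and choose $a$ with $\gamma_a(x)=t$. The maximizer of $g_a(x,\cdot)$ has norm at most $C\|x-x^*\|\le C\sqrt t$. Also, $g_a(x,\cdot)\ge t/2$ on a ball of radius $c\sqrt t$ about that maximizer.

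This ball contains one of at most $C$ deterministic balls in $B_r$, of radius $c'2^jh$, which depend only on $j$. By Chebyshev's inequality, the probability that any of these balls, for any $j$, receives less than half its expected number of samples is at most
$$\sum_{j\ge0}\frac{C}{N(2^jh)^d}\le\frac{C}{Nh^d}.$$
Outside this event, $\Pi\ge c\rho t^{2+d/2}$. Then (3.5) gives $t^{1+d/2}\le Ch^{d+2}$, as required. $\square$

### 3.2. A rescaled problem

Let $Y:=A^T(AA^T)^{-1}$. For $z=(\tau,\nu)$, define
$$x_h(z):=x^*+hZ\tau+h^2Y\nu,\qquad g_a^h(z,w):=h^{-2}g_a(x_h(z),hw).$$
If $x$ satisfies (3.3), then $A(x_S-x_S^*)=O(h^2)$. Hence $x-e(x)=x_h(z)$, with $z$ in a fixed closed ball $K$ centered at $0$.

For $z\in K$, condition (A2) gives $g_a^h(z,w)\le C+C\|w\|-c\|w\|^2$. Thus $g_a^h(z,w)<0$ whenever $\|w\|$ exceeds a fixed number $W$.

Subtract $\theta^*$ from the expected objective of (3.1) and divide by $h^2$. For small $h$, the result is
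$$J_h(z):=\frac{\theta_S(x_h(z))-\theta^*}{h^2}+\sum_a\int_{\|w\|\le W}g_a^h(z,w)_+^2\,p_a(hw)\,dw.\tag{3.6}$$
Let $\hat J_h$ be its sampled counterpart, with $\hat\theta_S(x^*)$ in place of $\theta^*$. Both functions vanish at $z=0$.

The contribution of one scenario to $\nabla\hat J_h$ is bounded and Lipschitz on $K$, with constant
$$\ell=C\big(h^{-1}+h^{-d}\mathbf 1\{\omega\text{ lies in a region and }\|y\|\le Wh\}\big).$$
Since $E\ell^2\le Ch^{-d}$, inequality (3.2) yields
$$\Delta_h:=\sup_K\|\nabla\hat J_h-\nabla J_h\|,\qquad E\Delta_h\le C(Nh^d)^{-1/2}.\tag{3.7}$$

To find the limit of $J_h$, put
$$H_a:=-\nabla_y^2g_a(x^*,0),\qquad B_a:=Z^T\nabla_{xy}^2g_a(x^*,0),\qquad\sigma_a:=\nu_a+\tfrac12\tau^TZ^T\nabla^2\gamma_a(x^*)Z\tau.$$
Taylor's formula and the identity $\nabla^2\gamma_a=\nabla_{xx}^2g_a+\nabla_{xy}^2g_aH_a^{-1}\nabla_{yx}^2g_a$ show that $g_a^h$ converges in $C^2$ on bounded sets to
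$$g_a^0(z,w)=\sigma_a-\tfrac12(w-H_a^{-1}B_a^T\tau)^TH_a(w-H_a^{-1}B_a^T\tau).$$
The measure of $\{w:|g_a^0(z,w)|\le\delta\}$ tends to zero uniformly as $\delta\to0$. We may therefore differentiate (3.6) twice and pass to the limit. Uniformly over the family, $J_h$ converges in $C^2(K)$ to
$$J_0(z)=\tfrac12\tau^TQ\tau+\sum_a\big(\kappa_a(\sigma_a)_+^{2+d/2}-\lambda_a\sigma_a\big),\qquad\kappa_a:=p_a(0)\int\big(1-\tfrac12w^TH_aw\big)_+^2\,dw.$$

This function has a unique minimizer $z_0=(0,\nu^0)$, and $c\le\nu_a^0\le C$. Its Hessian there is uniformly positive definite and block diagonal, with $\tau$-block $Q$. We choose $K$ so large that it contains the unit ball about $z_0$.

**Lemma 3.2.** *After decreasing $h_0$, the function $J_h$ has a unique minimizer $z_h$ on $K$ for each $h\le h_0$. Moreover, $z_h\to z_0$ uniformly, and*
$$J_h(z)-J_h(z_h)\ge c\|z-z_h\|^2\qquad(z\in K).\tag{3.8}$$
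*Put $x(h):=x_h(z_h)$ and $V(h):=\theta^*+h^2J_h(z_h)$. Outside the event in Lemma 3.1, every solution $\hat x$ of (3.1) and its optimal value $\hat V$ satisfy*
$$\|\hat x-x(h)\|\le Ch\Delta_h,\qquad\|A(\hat x-x(h))\|\le Ch^2\Delta_h,$$
$$|\hat V-V(h)|\le Ch^2\Delta_h+|\hat\theta_S(x^*)-\theta^*|.$$

*Proof.* By the convergence in $C^2$, the function $J_h$ is uniformly strongly convex on a fixed ball about $z_0$. Outside that ball, it exceeds its minimum by a fixed amount. This proves the assertions about $z_h$ and (3.8).

Write $\hat x=x_h(\hat z)$. Since $\hat z$ minimizes $\hat J_h$ on $K$,
$$c\|\hat z-z_h\|^2\le(J_h-\hat J_h)(\hat z)-(J_h-\hat J_h)(z_h)\le\Delta_h\|\hat z-z_h\|.$$
Together with $AZ=0$, this gives the first two bounds. The last follows from $|\hat J_h-J_h|\le C\Delta_h$ on $K$. $\square$

### 3.3. Smoothness of the penalty path

The next result shows that the path depends smoothly on $h^2$. Evenness in $h$ is needed to obtain the correct power of $\log N$.

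**Proposition 3.3.** *For a regular family there is $t_0\in(0,h_0^2]$ with the following property. Each problem has functions $\xi$ and $\upsilon$, holomorphic and bounded by $C$ for $|t|\le2t_0$, such that $\xi(0)=x^*$, $\upsilon(0)=\theta^*$, and*
$$\|x(h)-\xi(h^2)\|\le Ch^{\beta-1},\qquad\|A(x(h)-\xi(h^2))\|+|V(h)-\upsilon(h^2)|\le Ch^\beta$$
*for $h^2\le t_0$. For an analytic family, all these remainders are zero.*

*Proof.* (i) Suppose first that the family is analytic. Both $g_a(x_h(z),hw)$ and $\theta_S(x_h(z))-\theta^*$ vanish to second order at $h=0$. Their quotients by $h^2$ are therefore holomorphic and uniformly bounded for small complex $h$ and bounded $(z,w)$.

Write $w=s\phi$ with $\|\phi\|=1$. At $(h,z)=(0,z_0)$, the function
$$s\mapsto g_a^h(z,s\phi)=\nu_a^0-\tfrac12s^2\phi^TH_a\phi$$
has a positive root at which its derivative is bounded away from zero. The implicit function theorem continues this root to a holomorphic function $s_a(h,z,\phi)$. For real $(h,z)$ near $(0,z_0)$, the $a$-th integral in (3.6) equals
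$$\int_{\|\phi\|=1}\int_0^{s_a(h,z,\phi)}g_a^h(z,s\phi)^2\,p_a(hs\phi)\,s^{d-1}\,ds\,d\phi.$$
Thus $J_h(z)$ extends holomorphically near $(0,z_0)$. Applying the implicit function theorem to $\nabla J_h=0$ shows that $z_h$ is holomorphic in $h$. By Cauchy's estimates, all radii and bounds can be chosen uniformly over the family.

The substitution $(h,\tau,w)\mapsto(-h,-\tau,-w)$ changes neither $x_h(z)$ nor $hw$. Hence $J_{-h}(-\tau,\nu)=J_h(\tau,\nu)$. By local uniqueness, the $\tau$-component of $z_h$ is odd in $h$ and its $\nu$-component is even. It follows that $x(h)$ and $V(h)$ are even, so they are holomorphic functions of $h^2$.

(ii) In the Hölder case, replace $\theta_S$ and $g_a$ in (3.6) by their Taylor polynomials of degree $\lceil\beta\rceil-1$ at $x^*$ and $(x^*,0)$. Replace $p_a$ by its Taylor polynomial of degree $\lceil\beta\rceil-3$ at $0$. Call the result $\bar J_h$.

It has the same limit $J_0$, and part (i) applies to its minimizer $\bar z_h$. This defines $\xi$ and $\upsilon$.

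The Taylor remainders of $\theta_S$ and $g_a$ are $O(h^\beta)$, and their gradients are $O(h^{\beta-1})$. The remainder of $p_a$ is $O(h^{\beta-2})$. Since the positive part is Lipschitz,
$$\|J_h-\bar J_h\|_{C^1(K)}\le Ch^{\beta-2}.$$
As in Lemma 3.2, inequality (3.8) gives $\|z_h-\bar z_h\|\le Ch^{\beta-2}$. Undoing the scaling proves the stated bounds. $\square$

## 4. Choice of the penalty parameter

We say that *a worst-case scenario moves with the decision* if some region belongs to exactly one active pair $a$, and $B_a\ne0$ for that pair. The last condition means that the maximizer of $g_a(x,\cdot)$ changes to first order along $\ker A$.

**Theorem 4.1.** *Let $d\ge3$, and let $x^N$ be a global solution of (1.2) with $\rho=\rho_N\to\infty$.*

*(i) If $\rho=o(N^{1+2/d})$, then, uniformly on every regular family of order $3$,*
$$\|x^N-x^*\|=O_P\big(\rho^{-2/(d+2)}(1+\sqrt{\rho/N})\big).$$

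*(ii) For a fixed regular problem of order $\beta>3$, there are a vector $b\ne0$ and a covariance matrix $\Sigma$ such that, whenever $\rho=o(N^{1+2/d})$,*
$$\rho^{2/(d+2)}(x^N-x^*)=b+\sqrt{\rho/N}\,\zeta_N+o_P(1),\qquad\zeta_N\Rightarrow\mathcal N(0,\Sigma).\tag{4.1}$$

*(iii) Suppose in (ii) that a worst-case scenario moves with the decision. Then $\Sigma\ne0$. If instead $\liminf\rho N^{-1-2/d}>0$, there is $\delta>0$ such that*
$$\liminf_{N\to\infty}P\{\|x^N-x^*\|>\delta N^{-1/d}\}>0.$$
*Consequently, $\|x^N-x^*\|=O_P(N^{-2/(d+2)})$ if and only if $\rho\asymp N$, and no choice of $\rho_N\to\infty$ gives $o_P(N^{-2/(d+2)})$.*

*Proof.* (i) The assumption means that $Nh^d\to\infty$. By Lemma 3.1, with probability tending to one,
$$x^N=x_h(\hat z)+e,\qquad\hat z\in K,\qquad\|e\|\le Ch^{2+d/2}.$$
Enlarge $W$ so that $g_a(x_h(z)+e,y)<0$ for $z\in K$ and $\|y\|>Wh$. Let $n_h$ count the samples in the regions with $\|y\|\le Wh$, and put $M_N:=1+n_h/(Nh^d)$. Then $EM_N\le C$.

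If $e_i>0$, the derivative of the objective of (1.2) with respect to $x_i$ vanishes. One term of that derivative is $2\rho e_iE_Nv_i^2$, and the others are $O(M_N)$. Hence $\rho\|e\|\le CM_N$.

Now freeze $e$, and divide the objective of (1.2) by $h^2$. Up to a constant, it differs from $\hat J_h$ in three ways:

- The shift by $e$ changes the $z$-gradient by $O(h^{d/2}M_N)$.
- The term $-h^{-2}E_N\|v_S\|^2$ has $z$-gradient $O(h^{d+2}M_N)$.
- The term $h^{-2}\rho\sum_{i\notin S}e_i^2E_Nv_i^2$ has $z$-gradient $O(h^{-1}\rho\|e\|^2)=O(h^{1+d/2}M_N)$.

The argument of Lemma 3.2 therefore gives
$$\|\hat z-z_h\|\le C(\Delta_h+h^{d/2}M_N).\tag{4.2}$$
Proposition 3.3 gives $x(h)-x^*=O(h^2)$. Assertion (i) follows from (3.7), (4.2) and the identity
$$h(Nh^d)^{-1/2}=h^2\sqrt{\rho/N}.$$

(ii) Since $\beta>3$, we have $x(h)=x^*+h^2b+o(h^2)$ with $b=\xi'(0)$. Also $Ab=\nu^0$, so $b\ne0$.

By (4.2), $\hat z\to z_0$ in probability. Stationarity then gives $\nabla\hat J_h(\hat z)=O_P(h^{d/2})$. Put
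$$G_N:=\sqrt{Nh^d}\,(\nabla\hat J_h-\nabla J_h).$$
Applying (3.2) to increments on a ball of radius $\delta$ about $z_0$ bounds the expected oscillation of $G_N$ there by $C\delta$. Thus $G_N(\hat z)=G_N(z_0)+o_P(1)$, and
$$\big(\nabla^2J_0(z_0)+o_P(1)\big)(\hat z-z_h)=-\frac{G_N(z_0)+o_P(1)}{\sqrt{Nh^d}}+O_P(h^{d/2}).$$

The vector $G_N(z_0)$ is a sum of independent centered terms, each bounded by $C(Nh^d)^{-1/2}$. The part coming from $\hat\theta_S$ has variance $O(h^{d-2})\to0$. By Lindeberg's theorem, the $\tau$-component of $G_N(z_0)$ converges to a centered normal law with covariance
$$\Lambda=4\sum_{\text{regions}}p(0)\int\chi(w)\chi(w)^T\,dw,\qquad\chi(w):=\sum_a\big(\nu_a^0-\tfrac12w^TH_aw\big)_+B_aw.$$
The sum defining $\chi$ runs over the active pairs of the region in question. Since $h^{1+d/2}=o(h^2)$, undoing the scaling gives (4.1) with $\Sigma=ZQ^{-1}\Lambda Q^{-1}Z^T$.

(iii) Let $a_0$ be the pair in the hypothesis. For its region $\chi\not\equiv0$, so $\Sigma\ne0$.

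For the large penalties, put $k:=N^{-1/d}$ and choose a unit vector $w^0$ with $B_{a_0}w^0\ne0$. Consider the event that each region has exactly one sample with $\|y\|\le Mk$, and that this sample lies within $\delta k$ of $kw^0$ in the region of $a_0$ and within $\delta k$ of $0$ in the other regions. For fixed $M\ge2$ and $\delta\in(0,1)$, its probability has a positive limit. With probability tending to one, the sampling errors listed in part (ii) of the proof of Lemma 3.1 are also at most $\delta k$.

Suppose that both events occur and that $\|x^N-x^*\|\le\delta k$. Put $e=e(x^N)$ and $\mu_{aj}:=2(\rho/N)g_a(x^N,y_j)_+$. Stationarity in $x_S$ reads
$$\nabla\hat\theta_S(x^N)+\sum_{a,j}\mu_{aj}\nabla_xg_a(x^N,y_j)=O\Big(\rho\|e\|^2+\rho^{-1}\sum_{a,j}\mu_{aj}\Big).\tag{4.3}$$
Comparison with $x^*$ gives $\rho\|e\|^2=O(1)$. A weight $\mu_{aj}$ can be positive only when $y_j=O(\sqrt k)$. The linear independence in (A4) therefore gives $\sum\mu_{aj}=O(1)$. Stationarity in the positive components of $e$ now gives $e=O(1/\rho)$, so the right side of (4.3) is $o(k)$.

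At the innermost sample of each region, $g_a(x^N,y_j)=O(N/\rho)$ if it is positive. Since $N/\rho=O(k^2)$, we obtain $\gamma_a(x^N)_+=O(k^2)$, with a constant independent of $M$ and $\delta$. If $M$ is large, strong concavity shows that only the innermost samples have positive weights. By (4.3), those weights tend to $\lambda_a$.

Multiplying (4.3) by $Z^T/k$ yields
$$\lambda_{a_0}B_{a_0}w^0=O(\delta)+o(1),$$
which is false for small $\delta$. This proves the probability bound.

The final assertion follows by passing to subsequences, using (4.1), and noting that $1/d<2/(d+2)<1/2$. $\square$

## 5. An extrapolation method

Given an integer $k\ge2$ and a number $T>0$, let $t_0',\dots,t_k'$ be the extreme points of the Chebyshev polynomial of degree $k$, transplanted to the interval $[T/k^2,T]$. These are the classical nodes for polynomial extrapolation [10]. Define
$$\alpha_j:=\prod_{i\ne j}\frac{t_i'}{t_i'-t_j'}.$$
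The method uses the same $N$ samples in all three steps.

1. Solve (1.2) with $\rho=N$. Let $\hat S$ index the components of the solution that exceed $1/\log N$.
2. For $j=0,\dots,k$, solve (3.1) with $\hat S$ in place of $S$ and $\rho=(t_j')^{-(d+2)/2}$. Let $\hat x_j$ be a global solution and $\hat V_j$ the optimal value.
3. Return $\tilde x^N:=\sum_j\alpha_j\hat x_j$ and $\tilde\theta^N:=\sum_j\alpha_j\hat V_j$.

In the Hölder case, take
$$k=\lceil\beta\rceil,\qquad T=N^{-2/(2\beta+d-4)}.$$
In the analytic case, take $k=\lceil\log N\rceil$ and any fixed $T\le t_0$, where $t_0$ comes from Proposition 3.3.

**Theorem 5.1.** *Let $d\ge4$. Consider a regular family of order $\beta>2$, or an analytic regular family, and let $r_N,s_N$ be the corresponding rates in the table of Section 1. Uniformly over the family,*
$$\|\tilde x^N-x^*\|=O_P(r_N),\qquad|\tilde\theta^N-\theta^*|=O_P(s_N),$$
$$\operatorname*{ess\,sup}_\omega\|\tilde x^N\circ v(\tilde x^N,\omega)\|=O_P(s_N).$$

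*Proof.* The weights reproduce the value at $0$ of every polynomial of degree at most $k$. Their signs alternate, as do the values $\pm1$ of the Chebyshev polynomial $\mathsf T_k$ at the nodes. Hence
$$\sum_j|\alpha_j|=\mathsf T_k\Big(\frac{k^2+1}{k^2-1}\Big)\le\Big(\frac{k+1}{k-1}\Big)^k\le9.\tag{5.1}$$

By Lemma 3.1, $\hat S=S$ with probability tending to one uniformly. Put $h_j:=\sqrt{t_j'}$ and $h_*:=\sqrt T/k$. The exceptional events for the $k+1$ problems in step 2 have total probability at most $C(k+1)(Nh_*^d)^{-1/2}$. This tends to zero for both choices of parameters. We work outside these events.

By Cauchy's estimates, the Taylor polynomials of degree $k$ approximate $\xi$ and $\upsilon$ on $[0,T]$ within $C(T/2t_0)^{k+1}$. Proposition 3.3, Lemma 3.2 and (5.1) now give
$$\|\tilde x^N-x^*\|\le C\Big((T/2t_0)^{k+1}+T^{(\beta-1)/2}+\sum_j|\alpha_j|h_j\Delta_{h_j}\Big),$$
$$|\tilde\theta^N-\theta^*|+\|A(\tilde x^N-x^*)\|\le C\Big((T/2t_0)^{k+1}+T^{\beta/2}+\sum_j|\alpha_j|h_j^2\Delta_{h_j}+|\hat\theta_S(x^*)-\theta^*|\Big).$$
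The terms involving $\beta$ are absent in the analytic case.

By (3.7), (5.1) and $d\ge4$, the random terms in these two bounds have expectations at most
$$Ch_*^{1-d/2}N^{-1/2}\le Cr_N\qquad\text{and}\qquad Ch_*^{2-d/2}N^{-1/2}\le Cs_N,$$
respectively. In the Hölder case, $T^{(\beta-1)/2}=r_N$, $T^{\beta/2}=s_N$ and $T^{k+1}\le s_N\le r_N$. In the analytic case, $(T/2t_0)^{k+1}\le2^{-\log N}=o(N^{-1/2})$. Markov's inequality proves the first two assertions.

Finally, $r_N^2=O(s_N)$, so Taylor's formula gives $\gamma_a(\tilde x^N)=O_P(s_N)$. The components of $\tilde x^N$ off $S$ vanish, and the remaining constraints are inactive near $x^*$. This proves the last assertion. $\square$

## 6. Lower bounds for arbitrary methods

**Theorem 6.1.** *Let $n\ge2$ and $d\ge6$. For every $\beta>2$, and also in the analytic case, there is a regular family of dimension $d$ consisting of linear problems*
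$$F(x,\omega)=M(\omega)x+q(\omega),\qquad x^TM(\omega)x\ge\tfrac12\|x\|^2,$$
*with the following property. For some $c>0$ and all large $N$, every method returning $(\hat x,\hat\theta)$ satisfies*
$$\sup P\{\|\hat x-x^*\|\ge cr_N\}\ge\tfrac14,\qquad\sup P\{|\hat\theta-\theta^*|\ge cs_N\}\ge\tfrac14.$$
*The suprema are over the family.*

*Proof.* We use Le Cam's two-point method [16, Chapter 2].

(i) *The family.* Let $\omega$ have density proportional to $(1-4\|\omega\|^2)^2$ on the ball $\Omega=\{\|\omega\|\le1/2\}\subset\mathbb R^d$. In this proof, $\omega_1$ denotes its first coordinate. Put $\kappa:=E\|\omega\|^4\le1/16$. For a real function $f$ on $\Omega$, define
$$\begin{aligned}F_1(x,\omega)&=x_1-1+\omega_1(x_2-1)-x_2\big(\|\omega\|^2-f(\omega)\big),\\F_2(x,\omega)&=x_2-1-\kappa,\\F_i(x,\omega)&=x_i+1\qquad(i\ge3).\end{aligned}$$
Let $f$ range over the unit ball of $C^\beta(\Omega)$. In the analytic case, let it range instead over the functions that are holomorphic and bounded by $1$ on the complex unit ball. In both cases, require $\|f\|_{C^2(\Omega)}$ to be at most a small fixed number. The matrix $M(\omega)$ has unit diagonal and only one other entry, of modulus at most $1$. Hence it satisfies the stated inequality.

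Feasible points have $x_i=0$ for $i\ge3$, so we suppress those coordinates. Consider the convex problem
$$\min\ \Theta_f(x):=E[F_1^2+F_2^2]\qquad\text{s.t.}\quad\max_{\omega\in\Omega}F_1(x,\omega)\le0.\tag{6.1}$$
Its objective is a strongly convex quadratic, and it has a Slater point. For $f=0$, the constraint function near $(1,1)$ is $x_1-1+(x_2-1)^2/(4x_2)$, and
$$\nabla\Theta_0(1,1)=\big(-2E\|\omega\|^2,\ 0\big).\tag{6.2}$$
The solution is therefore $(1,1)$, with a positive multiplier and value $\kappa+\kappa^2<0.07$. For small $f$, the solution, multiplier and value remain close to these, and $F_2\le-\kappa/2$ at the solution.

A feasible point of (1.1) with $x_1,x_2>0$ is feasible in (6.1), and $\theta=\Theta_f$ there. If $x_2=0$, then $\theta\ge1$. If $x_1=0<x_2$, then $x_2\le1+\kappa$ and $F_1\le-1/2+2\|f\|_\infty$, so $\theta\ge1/5$. Thus the solution of (6.1) is the unique solution of (1.1).

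The family is compact in the uniform norm, so (A1) holds. The function $F_1(x^*,\cdot)$ is strongly concave, with maximizer $\omega^*$ near $0$. The ball of radius $1/4$ about $\omega^*$ serves as the single region in (A2). Condition (A3), and analyticity when required, are immediate. Condition (A4) follows from $\partial F_1/\partial x_1=1$, the positive multiplier, and the strong convexity of (6.1).

(ii) *Two members of the family.* Choose a real radial function $\phi$ with $\phi(0)=1$ whose Fourier transform is smooth and compactly supported. It is a Schwartz function on $\mathbb R^d$ and an entire function of exponential type. We compare $f=0$ with
$$f(\omega)=\varepsilon\,(1+\omega_1/h)\,\phi(\omega/h),\qquad\varepsilon:=\eta N^{-1/2}h^{2-d/2},$$
where $\eta>0$ is a small constant.

In the Hölder case take $h=N^{-1/(2\beta+d-4)}$. Then $\varepsilon=\eta h^\beta$ and $\|f\|_{C^\beta}\le C\eta$. In the analytic case take $h=K_0/\log N$. On the complex unit ball, $|f|\le C\varepsilon e^{C/h}$, which tends to zero if $K_0$ is large.

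In both cases $\|f\|_{C^2}\le C\varepsilon/h^2\to0$. Hence $f$ is admissible for large $N$, and
$$\varepsilon\asymp s_N,\qquad\varepsilon/h\asymp r_N.$$

(iii) *Their values and solutions are separated.* Let $x$ be the solution for $f$. The constraint at $\omega=0$ gives $x_1-1\le-x_2\varepsilon$. Also $|\Theta_f-\Theta_0|\le CE|f|\le C\varepsilon h^d$ on $X$. By convexity and (6.2),
$$\Theta_f(x)-\Theta_0(1,1)\ge2x_2\varepsilon E\|\omega\|^2-C\varepsilon h^d\ge c\varepsilon.$$

Next put $D:=\|x-(1,1)\|$. Stationarity of (6.1) in $x_2$, together with (6.2), gives
$$\big|\omega_1^*-\|\omega^*\|^2+f(\omega^*)\big|\le C(D+\varepsilon).\tag{6.3}$$
Stationarity of $F_1(x,\cdot)$ at $\omega^*$ gives
$$2\omega^*=\frac{x_2-1}{x_2}(1,0,\dots,0)^T+\nabla f(\omega^*).$$
Suppose that $D=o(\varepsilon/h)$ along a subsequence. Then $\omega^*=O(\varepsilon/h)=o(h)$, and consequently $\omega_1^*\sim\varepsilon/(2h)$. The other two terms on the left of (6.3) are $O(\varepsilon)$. Since $h\to0$, this contradicts (6.3). Therefore $D\ge c\varepsilon/h$.

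(iv) *Their samples are hard to distinguish.* Put $s:=\|\omega\|^2-\omega_1^2$. The pair $(\omega_1,s)$ has density $\psi^2$, where
$$\psi(\omega_1,s)=C\,s_+^{(d-3)/4}(1-4\omega_1^2-4s)_+.$$
Regard $f$ as a function of $(\omega_1,s)$, extended to be constant in $s$ for $s\le0$. The observed mapping $F(\cdot,\omega)$ is a function of $(\omega_1,s-f)$, and this function is the same for both problems.

Because $\phi$ is a radial Schwartz function,
$$|f|+h^2|\partial_sf|\le C\varepsilon G,\qquad G:=\big(1+(\omega_1^2+s_+)/h^2\big)^{-d}.$$
Fix $\omega_1$, and let $T_\vartheta(s):=s-\vartheta f(\omega_1,s)$ for $0\le\vartheta\le1$. Since $\varepsilon=o(h^2)$, these maps have derivatives in $[1/2,2]$ and change $G$ by at most a bounded factor.

Let $H^2$ be the integral of the squared difference between the square roots of the densities of $(\omega_1,s)$ and $(\omega_1,s-f)$. Suppressing $\omega_1$ and changing variables, we obtain
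$$\begin{aligned}H^2&=\iint\Big(\psi(s)-\psi(T_1s)\sqrt{T_1'(s)}\Big)^2\,ds\,d\omega_1\\&\le2\iint\Big(f^2\int_0^1\psi'(T_\vartheta s)^2\,d\vartheta+(\partial_sf)^2\psi(T_1s)^2\Big)\,ds\,d\omega_1\\&\le C\varepsilon^2\iint_{s>0}\big(s^{(d-7)/2}+h^{-4}s^{(d-3)/2}\big)G^2\,ds\,d\omega_1\\&\le C\varepsilon^2h^{d-4}=C\eta^2/N.\end{aligned}$$
The last integral converges at $s=0$ because $d\ge6$.

The total variation distance between the two laws of $N$ observations is at most $\sqrt N H$, which is at most $1/2$ for small $\eta$. Every test between the two problems therefore errs with probability at least $1/4$ under one of them. Apply this to the test that selects the solution nearer to $\hat x$, and then to the test that selects the value nearer to $\hat\theta$. By (iii), both lower bounds follow. $\square$

## 7. Conclusions

For regular recourse problems of effective dimension $d\ge6$, Theorems 5.1 and 6.1 determine the minimax rates for the solution and the optimal value, both for Hölder data of any order above two and for analytic data. Extrapolation of sampled penalty solutions attains these rates. At Hölder order three, Lin's original method with $\rho=N$ already attains the optimal solution rate.

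The results count samples and, like the convergence theorem in [11], assume that the sampled problems are solved globally. The extrapolation uses $d$ and the smoothness class. We have not proved minimax optimality for $d\le5$, and we have not treated worst-case scenarios that are degenerate or have different effective dimensions. The lower bounds do not apply to methods that also observe the factors $\omega_j$.

## References

[1] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Program. 102 (2005), 25–46.

[2] X. Chen and M. Fukushima, *Expected residual minimization method for stochastic linear complementarity problems*, Math. Oper. Res. 30 (2005), 1022–1038.

[3] V. Chernozhukov, *Extremal quantile regression*, Ann. Statist. 33 (2005), 806–839.

[4] A. Daouia, S. A. Padoan and G. Stupfler, *Extreme expectile estimation for short-tailed data*, Toulouse School of Economics Working Paper 1541, 2024.

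[5] A. V. Fiacco and G. P. McCormick, *Extensions of SUMT for nonlinear programming: equality constraints and extrapolation*, Management Sci. 12 (1966), 816–828.

[6] G. Gürkan, A. Y. Özge and S. M. Robinson, *Sample-path solution of stochastic variational inequalities*, Math. Program. 84 (1999), 313–333.

[7] P. Hall, *On estimating the endpoint of a distribution*, Ann. Statist. 10 (1982), 556–568.

[8] P. Hall, M. Nussbaum and S. E. Stern, *On the estimation of a support curve of indeterminate sharpness*, J. Multivariate Anal. 62 (1997), 204–232.

[9] R. Hettich and K. O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Rev. 35 (1993), 380–429.

[10] P. G. Hoel and A. Levine, *Optimal spacing and weighting in polynomial prediction*, Ann. Math. Statist. 35 (1964), 1553–1560.

[11] G.-H. Lin, *Combined Monte Carlo sampling and penalty method for stochastic nonlinear complementarity problems*, Math. Comp. 78 (2009), 1671–1686.

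[12] G.-H. Lin and M. Fukushima, *New reformulations for stochastic nonlinear complementarity problems*, Optim. Methods Softw. 21 (2006), 551–564.

[13] M. Meitz and A. Shapiro, *Minimax asymptotics*, arXiv:2504.11269, 2025.

[14] P. Mohajerin Esfahani, T. Sutter and J. Lygeros, *Performance bounds for the scenario approach and an extension to a class of non-convex programs*, IEEE Trans. Automat. Control 60 (2015), 46–58.

[15] G. Still, *Discretization in semi-infinite programming: the rate of convergence*, Math. Program. 91 (2001), 53–69.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
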